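# A short proof of the asymptotic expansions for corrected score estimators in semiparametric regression with error-prone covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives a short, self-contained proof of the main theorem of Maity and Apanasovich (2011), which expands the profile kernel estimators built from a Monte Carlo corrected criterion. We treat the local linear estimator and its derivative in the parameter as one solution of one system of equations. The proof then rests on a contraction, Taylor's formula and an elementary lemma on kernel averages. The expansions concern consistent solutions, whose existence we prove, and interior points of the support. We use the original smoothness conditions and make explicit the moment, curvature, support and kernel tail requirements that their wording leaves out. The proof gives explicit remainders and allows bandwidths $h\propto n^{-c}$ with $1/6<c<1/2$, which includes the original range $1/5\le c\le 1/3$. The backfitting theorem follows for $1/4<c<1/2$.

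**AMS 2000 subject classifications:** Primary 62G08; secondary 62G20.

**Keywords and phrases:** Backfitting, corrected score, kernel method, measurement error, orthogonal score, profile estimation.

## 1. Introduction

Corrected scores remove the bias caused by measurement error without a model for the unobserved covariate (Nakamura [9]). Novick and Stefanski ([11]) computed such scores by adding simulated imaginary noise to the observed covariate. Maity and Apanasovich ([8]) carried this construction over to regression models with a parameter $\mathcal B$ and an unknown function $\theta(\cdot)$. Their main result, Theorem 2.1, expands the profile estimators of both components up to $o_p(n^{-1/2})$. They deduce it from the general theory of Lin and Carroll ([7]), so the work of the proof lies in that theory.

The difficulty is that the profile score contains two estimated functions, $\widehat\theta(z,\mathcal B)$ and its derivative in $\mathcal B$. Both are defined implicitly, and both are computed from the sample at which they are evaluated. Severini and Wong ([13]) control them through uniform rates for the estimated curve and its derivatives. Lin and Carroll ([7]) and Lam and Fan ([6]) analyze the curve, then its derivatives, and substitute the results into the score. Van Keilegom and Carroll ([15]) use the empirical process theorem of [3], which also accommodates nonsmooth criteria. For general orthogonal scores, Chen, Syrgkanis and Austern ([2]) replace entropy conditions by leave-one-out stability, which must then be verified for the estimator at hand.

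In this paper, we stack the local estimating equation with its derivative in $\mathcal B$ and solve the stacked system once. The nonzero derivatives of the profile score in the two unknown functions are exactly the entries of the stacked estimating function, so they have conditional mean zero. The effect of estimating the two functions is therefore a degenerate double sum, which a crude variance bound controls, plus terms of second order. We need no entropy bound, no uniform rate of convergence, no derivative of $\widehat\theta$ in $z$ and no second derivative of $\widehat\theta$ in $\mathcal B$.

The ingredients have precedents. Orthogonality of the profile score appears in [13] and in Newey ([10]), and is the concentrating-out construction of Chernozhukov et al. ([4]). The local equation is differentiated in [6, 7]. The closest use of degenerate double sums is by Rothe and Firpo ([12]), for doubly robust moments with local polynomial first steps. Linearizing at exact expectations is familiar from Bahadur representations ([5]), and the use of Brouwer's theorem to produce a root goes back to [1]. Our contribution is the arrangement that makes these ideas a short and complete proof.

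Section 2 defines the estimators and states the results. Section 3 checks the conditions in special cases, and Section 4 comments on scope. Appendix A lists the conditions and explains where, and why, they say more than the wording of [8]. The proofs are in Appendices B and C.

## 2. Methodology

Let $Y$ be a response, $X$ an unobserved covariate vector and $Z$ a scalar covariate with density $f_Z$ and support $\mathcal Z$. We observe $W=X+U$, where $U\sim\mathrm{Normal}(0,\Sigma_u)$ is independent of $(Y,X,Z)$ and $\Sigma_u$ is known. The true values $\mathcal B_0\in\mathbb R^p$ and $\theta_0(\cdot)$ are tied to a real criterion $\mathcal L(Y,X,\mathcal B,\theta)$ by

$$
E[\mathcal L_{\mathcal B}\{Y,X,\mathcal B_0,\theta_0(Z)\}\mid Z]=0,\qquad
E[\mathcal L_{\theta}\{Y,X,\mathcal B_0,\theta_0(Z)\}\mid Z]=0,
$$

where subscripts denote partial derivatives.

### 2.1. Corrected score estimators

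Fix $M$ and draw $V_1,\dots,V_M$ from $\mathrm{Normal}(0,\Sigma_u)$, independently of each other and of everything else. With $\iota=\sqrt{-1}$, put

$$
\mathcal R(\mathcal B,\theta)=M^{-1}\sum_{m=1}^M\mathrm{Re}\,\mathcal L(Y,W+\iota V_m,\mathcal B,\theta).
$$

As in [8], $\mathcal L$ is entire in its second argument and $\mathcal L(Y,W+\iota V_m,\mathcal B,\theta)$ is integrable given $(Y,X,Z)$. The data $D_1,\dots,D_n$ are independent copies of $D=(Y,W,V_1,\dots,V_M,Z)$, and $\mathcal R_i$ is the criterion computed from $D_i$.

Let $K$ be a symmetric density with variance $\phi_2=1$. Put $K_h(v)=K(v/h)/h$ and $G_i(z)=\{1,(Z_i-z)/h\}^{\rm T}$. The estimator $\widehat\theta(z,\mathcal B)$ is the first coordinate of a solution $\alpha\in\mathbb R^2$ of

$$
n^{-1}\sum_{i=1}^nK_h(Z_i-z)G_i(z)\,\mathcal R_{i\theta}\{\mathcal B,\alpha^{\rm T}G_i(z)\}=0. \tag{2.1}
$$

With $\widehat\theta_{\mathcal B}=\partial\widehat\theta/\partial\mathcal B$, the profile estimator $\widehat{\mathcal B}_{\rm pf}$ solves

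$$
n^{-1}\sum_{i=1}^n\Big[\mathcal R_{i\mathcal B}\{\mathcal B,\widehat\theta(Z_i,\mathcal B)\}+\mathcal R_{i\theta}\{\mathcal B,\widehat\theta(Z_i,\mathcal B)\}\,\widehat\theta_{\mathcal B}(Z_i,\mathcal B)\Big]=0. \tag{2.2}
$$

The backfitting estimator $\widehat{\mathcal B}_{\rm bf}$, a fixed point of the backfitting iteration, solves

$$
n^{-1}\sum_{i=1}^n\mathcal R_{i\mathcal B}\{\mathcal B,\widehat\theta(Z_i,\mathcal B)\}=0. \tag{2.3}
$$

### 2.2. Asymptotic properties

Derivatives of $\mathcal R$ written without arguments are evaluated at $\{\mathcal B_0,\theta_0(Z)\}$. Define

$$
\begin{aligned}
\theta_{\mathcal B}(z)&=-E(\mathcal R_{\mathcal B\theta}\mid Z=z)/E(\mathcal R_{\theta\theta}\mid Z=z),&
\Omega(z)&=f_Z(z)E(\mathcal R_{\theta\theta}\mid Z=z),\\
\mathcal V&=E\{\mathcal R_{\mathcal B\mathcal B}+\mathcal R_{\mathcal B\theta}\theta_{\mathcal B}(Z)^{\rm T}\},&
\mathcal F&=\mathrm{var}\{\mathcal R_{\mathcal B}+\mathcal R_\theta\theta_{\mathcal B}(Z)\},
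\end{aligned}
$$

and let $r_n=h^4+(nh)^{-1}$.

**Theorem 2.1.** *Assume conditions C1–C5 of Appendix A, and let $h\propto n^{-c}$ with $1/6<c<1/2$. Fix an interior point $z_0$ of $\mathcal Z$.*

*There are constants $\varepsilon,\delta>0$ such that the following holds with probability tending to one. For all $z\in\{z_0,Z_1,\dots,Z_n\}$ and $|\mathcal B-\mathcal B_0|<\delta$, equation (2.1) has exactly one solution within distance $\varepsilon$ of $\{\theta_0(z),h\theta_0'(z)\}^{\rm T}$, and this solution is continuously differentiable in $\mathcal B$.*

*With $\widehat\theta$ so defined, (2.2) has a consistent sequence of solutions. Every such sequence satisfies*

$$
\widehat{\mathcal B}_{\rm pf}-\mathcal B_0=-\mathcal V^{-1}n^{-1}\sum_{i=1}^n\{\mathcal R_{i\mathcal B}+\mathcal R_{i\theta}\theta_{\mathcal B}(Z_i)\}+O_p(r_n) \tag{2.4}
$$

*and*

$$
\begin{aligned}
\widehat\theta(z_0,\widehat{\mathcal B}_{\rm pf})-\theta_0(z_0)
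={}&\frac{h^2}{2}\phi_2\theta_0''(z_0)-n^{-1}\sum_{i=1}^n\frac{K_h(Z_i-z_0)\mathcal R_{i\theta}}{\Omega(z_0)}\\
&-\theta_{\mathcal B}(z_0)^{\rm T}\mathcal V^{-1}n^{-1}\sum_{i=1}^n\{\mathcal R_{i\mathcal B}+\mathcal R_{i\theta}\theta_{\mathcal B}(Z_i)\}+O_p(hr_n^{1/2}+r_n).
\end{aligned} \tag{2.5}
$$

*Both remainders are $o_p(n^{-1/2})$, and $n^{1/2}(\widehat{\mathcal B}_{\rm pf}-\mathcal B_0)\Rightarrow\mathrm{Normal}(0,\mathcal V^{-1}\mathcal F\mathcal V^{-\rm T})$.*

**Theorem 2.2.** *Suppose in addition that $nh^4\to0$. Then (2.3) has a consistent sequence of solutions. Every such sequence satisfies (2.4) with remainder $o_p(n^{-1/2})$, and so has the same normal limit.*

**Remark 2.1.** In the range $1/5\le c\le1/3$ considered in [8], the remainders in (2.4) and (2.5) are $O_p(n^{-2/3})$ and $O_p(n^{-3/5})$, respectively.

## 3. Special cases: Partially linear models

Suppose that $X$ is bounded, C1 holds, $f_Z$ is Lipschitz and $\theta_0$ has three bounded derivatives.

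Consider first $Y=X^{\rm T}\beta_0+\theta_0(Z)+e$, with independent error $e\sim\mathrm{Normal}(0,\sigma_0^2)$. Take $\mathcal B=(\beta^{\rm T},\sigma^2)^{\rm T}$ and let $\mathcal L$ be the loglikelihood. Then

$$
\mathcal R=-\tfrac12\log\sigma^2-\frac1{2\sigma^2}\Big\{(Y-W^{\rm T}\beta-\theta)^2-M^{-1}\sum_m(V_m^{\rm T}\beta)^2\Big\}.
$$

Condition C2 holds with $\Gamma=C(1+e^2+|U|^2+\sum_m|V_m|^2)$ and $w(s)=(1+s)^2$. Writing $\mathcal S=\mathrm{cov}\{X-E(X\mid Z)\}$, we have

$$
\Omega=-f_Z/\sigma_0^2,\qquad \theta_{\mathcal B}(z)=-\{E(X\mid Z=z)^{\rm T},0\}^{\rm T},\qquad \mathcal V=-\mathrm{diag}\{\mathcal S/\sigma_0^2,\,1/(2\sigma_0^4)\}.
$$

The theorems therefore apply, with an Epanechnikov or a Gaussian kernel, when $\mathcal S$ is nonsingular and $E(X\mid Z=z)$ has two bounded derivatives.

For Poisson regression with the logarithmic link,

$$
\mathcal R=Y(W^{\rm T}\mathcal B+\theta)-\exp(W^{\rm T}\mathcal B+\theta)\,M^{-1}\sum_m\cos(V_m^{\rm T}\mathcal B).
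$$

Here C2 holds with $\Gamma=C(1+Y)\exp\{C(|U|+\sum_m|V_m|)\}$ and $w(s)=\exp(s)$. Both kernels again satisfy C5.

## 4. Discussion

Measurement error enters the proof only in showing that the corrected scores are centered. The argument thus applies to any criterion with conditionally centered scores that satisfies C1–C5. It requires neither concavity of the criterion nor continuity of the kernel. The extensions to repeated measures and to an estimated $\Sigma_u$, which [8] discusses after its Theorems 2.1 and 2.2, are not treated here.

## Appendix A: Conditions and assumptions

**C1.** The support $\mathcal Z$ is a finite union of nondegenerate compact intervals, on which $f_Z$ is bounded away from zero and infinity.

**C2.** There are $\varepsilon_0>0$, a variable $\Gamma=\Gamma(D)\ge1$ with $E(\Gamma^2\mid Z)$ bounded, and a nondecreasing function $w\ge1$ with the following property. For $|\mathcal B-\mathcal B_0|<\varepsilon_0$ and real $s$, the partial derivatives of $\mathcal R$ of orders one to four exist at $\{\mathcal B,\theta_0(Z)+s\}$ and are bounded in absolute value by $\Gamma w(|s|)$.

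**C3.** The matrix $\mathcal V$ is nonsingular. The function $\Omega$ is Lipschitz, of constant sign and bounded away from zero on $\mathcal Z$.

**C4.** On $\mathcal Z$, $\theta_0$ has three bounded derivatives and $\theta_{\mathcal B}$ has two.

**C5.** The function $k(u)=(1+|u|)^4\,w\{\varepsilon_0(1+|u|)\}\,K(u)$ is bounded and integrable.

If $K$ is bounded and vanishes outside $[-u_0,u_0]$, then C2 is needed only for $|s|\le\varepsilon_0(1+u_0)$. One may then take $w=1$, and C5 is automatic.

**Remark A.1.** Conditions C1–C4 are our precise versions of A1–A4 in [8]. They say more than the printed wording in four respects.

1. C1 specifies the shape of the support.
2. C2 imposes the second moment bound on the criterion actually used, $\mathcal R$, as an envelope and conditionally on $Z$.
3. C3 concerns $\Omega$, whereas A3 concerns the conditional variance of the scores. For a loglikelihood, $\Omega=-f_ZE(\mathcal L_\theta^2\mid Z)$, so C3 follows from A1 and A3.
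4. C5 restricts the kernel, for which [8] specifies only a symmetric density with unit variance.

We do not use compact support of $X$. Since A1–A4 contain no global identifiability condition, the theorem has to be read as a statement about consistent solutions.

**Remark A.2.** The following examples, which are not used in the proofs, show why the printed wording cannot be taken literally.

Let $\mathcal L=-\{Y-\mathcal B\exp(X^2/6)-\theta\}^2/2$, with bounded $X$, normal regression errors and $\mathcal B_0=\Sigma_u=1$. The derivatives of $\mathcal L$ have all moments, but $\mathcal F=\infty$. A moment condition on $\mathcal R$ is therefore needed.

Next let $Z$ be uniform on $[-1,1]$, let $Y_1,Y_4$ be standard normal, with all three independent, and take

$$
\mathcal R=\mathcal L=Y_1\theta-Y_2\theta^2/2+Y_3\theta^3/3-(Y_4-\mathcal B)^2/2.
$$

Unless stated otherwise, $Y_2=1$, $Y_3=0$, $z_0=0$, $c=1/5$ and $K$ is uniform. In each case below, (2.5) fails with remainder $o_p(n^{-1/2})$.

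- *Unconditional moments only.* If $Y_3=|Z|^{-1/4}$, then (2.1) has a second consistent solution, with first coordinate asymptotic to $h^{1/4}/\int|u|^{-1/4}K(u)\,du$.
- *Rough $\Omega$.* If $Y_2=1+|Z|^{1/4}$, the remainder has exact order $h^{1/4}(nh)^{-1/2}$.
- *Heavy kernel tails.* If $Z^2$ is added to $Y_1$ and $K$ has tails of order $|u|^{-13/4}$, the bias differs from $h^2\phi_2$ by a term of order $h^{9/4}$.
- *An endpoint.* If $z_0=1$, the local linear weights sum to one, whereas the weights in (2.5) sum to $1/2+o_p(1)$.

## Appendix B: Proof of Theorem 2.1

Throughout, $n$ is large, $C$ denotes constants, and $b=\mathcal B-\mathcal B_0$. We write $\mathbb P_n$ for the sample average, so that $\mathbb P_n\{\xi\,d(Z)\}=n^{-1}\sum_i\xi(D_i)d(Z_i)$ even when the function $d$ is random. Put $Z_0=z_0$, $\mathcal Z_n=\{Z_0,\dots,Z_n\}$, $k_h(v)=k(v/h)/h$ and $e_1=(1,0)^{\rm T}$. Bounds involving $b$ are uniform in $b$.

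### B.1. The stacked score

The law of $U+\iota V_m$ is unchanged on multiplication by a complex number $\zeta$ of modulus one. For entire $f$, the average of $f\{X+\zeta(U+\iota V_m)\}$ over the circle $|\zeta|=1$ is $f(X)$. Fubini's theorem gives $E(\mathcal R\mid Y,X,Z)=\mathcal L$, the identity of Stefanski and Cook ([14]). By C2 we may differentiate it, so $E(\mathcal R_{\mathcal B}\mid Z)=0$ and $E(\mathcal R_\theta\mid Z)=0$.

For $\eta=(\theta,\lambda^{\rm T})^{\rm T}\in\mathbb R^{1+p}$, with derivatives of $\mathcal R$ now taken at $(\mathcal B,\theta)$, define

$$
\psi(\mathcal B,\eta)=\mathcal R_{\mathcal B}+\mathcal R_\theta\lambda,\qquad
\rho(\mathcal B,\eta)=\begin{pmatrix}\mathcal R_\theta\\ \mathcal R_{\mathcal B\theta}+\mathcal R_{\theta\theta}\lambda\end{pmatrix}.
$$

Let $\eta_0=(\theta_0,\theta_{\mathcal B}^{\rm T})^{\rm T}$ and $\widehat\eta=(\widehat\theta,\widehat\theta_{\mathcal B}^{\rm T})^{\rm T}$. Equation (2.2) reads $\mathbb P_n\psi\{\mathcal B,\widehat\eta(Z,\mathcal B)\}=0$. At $\{\mathcal B_0,\eta_0(Z)\}$,

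$$
E\psi=0,\qquad E\psi_{\mathcal B}=\mathcal V,\qquad E(\rho\mid Z)=0,\qquad E(\psi_\eta\mid Z)=0. \tag{B.1}
$$

The first three identities follow from the centering above and the definition of $\theta_{\mathcal B}$, which also shows that $\mathcal V$ is symmetric. The fourth holds because each entry of $\psi_\eta$ is zero or an entry of $\rho$.

### B.2. Kernel averages

Call $\xi=\xi(D)$ *centered* if $|\xi|\le C\Gamma$ and $E(\xi\mid Z)=0$. In the next lemma, $g$ and $\xi$ may depend on $n$. We apply it to arrays entry by entry.

**Lemma B.1.** *Let $|g(D,z)|\le C\Gamma k_h(Z-z)$. Put $\bar g(z)=Eg(D,z)$ and $d(z)=n^{-1}\sum_jg(D_j,z)-\bar g(z)$. Then*

*(a) $\max_{z\in\mathcal Z_n}|d(z)|=o_p(1)$;*

*(b) $d(z_0)^2+\mathbb P_n\{\Gamma d(Z)^2\}=O_p\{(nh)^{-1}\}$;*

*(c) $\mathbb P_n\{\xi\,d(Z)\}=O_p\{(nh)^{-1}\}$ for every centered $\xi$.*

*Proof.* By C1, C2 and C5, $E\{\Gamma|g(D,z)|\}\le C$ and $Eg(D,z)^2\le C/h$ for all $z$. Write $d(Z_i)=n^{-1}\sum_jg_{ij}$, where $g_{ij}=g(D_j,Z_i)-\bar g(Z_i)$ and $|g_{ij}|\le C\Gamma_j/h$. Given $D_i$ (unconditionally if $i=0$), the terms with $j\ne i$ are independent, with mean zero and variance at most $C/h$. Since $E\Gamma^2<\infty$, the event $\max_j\Gamma_j\le n^{1/2}$ has probability tending to one.

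(a) Replace $g$ by $g\,1(\Gamma\le n^{1/2})$. On that event, this changes $d$ by at most $Cn^{-1/2}$. Now $|g_{ij}|\le Cn^{1/2}/h$, so $g_{ii}/n\to0$ uniformly. Bernstein's inequality states that a sum of independent mean-zero variables, bounded by $L$ and of total variance $v$, exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2v+2Lx/3)\}$. Hence for each $t>0$ there is $\kappa>0$ with

$$
\mathrm{pr}\Big(\max_{0\le i\le n}\Big|\sum_{j\ne i}g_{ij}\Big|>nt\Big)\le2(n+1)\exp(-\kappa n^{1/2}h)\to0.
$$

(b) The conditional mean square of $n^{-1}\sum_{j\ne i}g_{ij}$ is at most $C/(nh)$, so Markov's inequality handles these sums. On the event above, the terms $g_{ii}$ contribute at most

$$
C(nh)^{-2}\mathbb P_n\Gamma^3\le Cn^{1/2}(nh)^{-2}\mathbb P_n\Gamma^2=o_p\{(nh)^{-1}\}.
$$

(c) The average is $n^{-2}\sum_{i,j\ge1}\xi_ig_{ij}$, and $|\xi_ig_{ij}|\le C\Gamma_i\Gamma_j/h$. Its diagonal part has expected absolute value at most $C/(nh)$. For $i\ne j$, the term $\xi_ig_{ij}$ has mean zero given $D_i$. It also has mean zero given $D_j$, because $E(\xi_i\mid Z_i)=0$. Two such terms are therefore uncorrelated unless they involve the same pair of indices. The off-diagonal part thus has mean square at most $Cn^{-4}n^2h^{-2}=C(nh)^{-2}$. ∎

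### B.3. Solving the local equations

Write $u=(Z-z)/h$ and $G=(1,u)^{\rm T}$. Let $\ell_z(Z)=\eta_0(z)+(Z-z)\eta_0'(z)$ be the tangent to $\eta_0$ at $z$. By C4 and the boundedness of $\mathcal Z$,

$$
|\ell_z(Z)-\eta_0(Z)|\le Ch^2u^2\le Ch|u|. \tag{B.2}
$$

For a $(1+p)\times2$ matrix $a$, define

$$
\Psi_z(a,b)=\mathbb P_n\big[K_h(Z-z)\,\rho\{\mathcal B_0+b,\ \ell_z(Z)+aG\}\,G^{\rm T}\big].
$$

We regard such matrices as vectors, row by row. The first row of $\Psi_z=0$ is (2.1), with $\alpha^{\rm T}$ equal to $\{\theta_0(z),h\theta_0'(z)\}$ plus the first row of $a$.

Let $|a|,|b|\le\varepsilon_0/2$. The $\theta$-argument of $\rho$ is then within $\varepsilon_0(1+|u|)$ of $\theta_0(Z)$, and the $\lambda$-argument is $O(1+|u|)$. By C2, the summand and its first two derivatives in $(a,b)$ are bounded by $C\Gamma k_h(Z-z)$, as Lemma B.1 requires.

Put $T(z)=\Psi_z(0,0)$. For fixed $z$, let $\bar T(z)$, $J(z)$ and $H(z)$ be the expectations of $T(z)$, $\partial_a\Psi_z(0,0)$ and $\partial_b\Psi_z(0,0)$. These are uniformly bounded, and $\bar T=O(h^2)$ uniformly by (B.2) and $E(\rho\mid Z)=0$. Set

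$$
\Delta(z)=|T(z)|+|\partial_a\Psi_z(0,0)-J(z)|+|\partial_b\Psi_z(0,0)-H(z)|.
$$

Lemma B.1(a) and (b) give

$$
\max_{\mathcal Z_n}\Delta=o_p(1),\qquad \Delta(z_0)^2+\mathbb P_n\{\Gamma\Delta(Z)^2\}=O_p(r_n). \tag{B.3}
$$

The matrix $\rho_\eta$ is lower triangular, with every diagonal entry equal to $\mathcal R_{\theta\theta}$. Hence $J$ is block lower triangular with identical $2\times2$ diagonal blocks $A$. Let $T_0$ and $H_0$ be the blocks of $T$ and $H$ belonging to the first row of $\Psi_z$. By (B.2), uniformly in $z\in\mathcal Z$,

$$
\begin{aligned}
A(z)&=\int K(u)\,GG^{\rm T}\,\Omega(z+hu)\,du+O(h^2),\\
H_0(z)&=-\int K(u)\,G\,(\Omega\theta_{\mathcal B}^{\rm T})(z+hu)\,du+O(h^2),
\end{aligned} \tag{B.4}
$$

where the integrands are zero when $z+hu\notin\mathcal Z$. The remaining range of $u$ contains $[0,2]$ or $[-2,0]$. By symmetry and Chebyshev's inequality, $K$ has positive mass on each, so $\int KGG^{\rm T}$ over each is positive definite. By C3, $A^{-1}$ is uniformly bounded, and hence so is $J^{-1}$.

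Apply Lemma B.1(a) to $g=\Gamma k_h(Z-z)$. With probability tending to one, $\mathbb P_n\{\Gamma k_h(Z-z)\}\le C$ for all $z\in\mathcal Z_n$, which bounds the second derivatives of $\Psi_z$. The map $\Phi(a)=a-J(z)^{-1}\Psi_z(a,b)$ then satisfies, for a constant $C_1\ge1$,

$$
|\Phi(0)|\le C_1\{\Delta(z)+|b|\},\qquad \|\Phi'(a)\|\le C_1\{\Delta(z)+|a|+|b|\}.
$$

Take $\varepsilon=\min\{\varepsilon_0/2,1/(4C_1)\}$ and $\delta=\varepsilon/(8C_1)$. From now on we work on the event just described, intersected with $\{\max_{\mathcal Z_n}\Delta\le\delta\}$.

For $|b|<\delta$ and $|a|\le\varepsilon$ we have $|\Phi(0)|\le\varepsilon/4$ and $\|\Phi'(a)\|\le1/2$. So $\Phi$ is a contraction of this ball into itself, and $\Psi_z(\cdot,b)$ has a unique zero $\widehat a$ there, with

$$
|\widehat a|\le2|\Phi(0)|\le2C_1\{\Delta(z)+|b|\}\le\varepsilon/2. \tag{B.5}
$$

The first row of $\Phi$ depends only on the first row of $a$ and is itself a contraction. Thus (2.1) has exactly one solution in the stated ball. Its Jacobian is the diagonal block of $\partial_a\Psi_z=J(I-\Phi')$ and is invertible. By the implicit function theorem, the solution is continuously differentiable in $\mathcal B$.

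Differentiating (2.1) in $\mathcal B_j$ gives the nonsingular linear system

$$
\mathbb P_n\big[K_h(Z-z)\,G\,\{\mathcal R_{\mathcal B_j\theta}(\mathcal B,\alpha^{\rm T}G)+\mathcal R_{\theta\theta}(\mathcal B,\alpha^{\rm T}G)\,G^{\rm T}\partial\alpha/\partial\mathcal B_j\}\big]=0.
$$

Row $j+1$ of $\Psi_z=0$ is the same system, for the two coefficients of coordinate $j+1$ of the line $\ell_z(Z)+\widehat aG$. Comparing intercepts gives

$$
\widehat\eta(z,\mathcal B)-\eta_0(z)=\widehat ae_1.
$$

Finally, Taylor's formula and (B.5) give $0=T+J\widehat a+Hb+O(\Delta^2+|b|^2)$. Let $\Pi(z)$ be the nonrandom, uniformly bounded linear map $x\mapsto-\{J(z)^{-1}x\}e_1$. Uniformly on $\mathcal Z_n$,

$$
\widehat\eta(z,\mathcal B)-\eta_0(z)=\Pi(z)\{T(z)+H(z)b\}+O\{\Delta(z)^2+|b|^2\}. \tag{B.6}
$$

By triangularity, the first coordinate of this identity is

$$
\widehat\theta(z,\mathcal B)-\theta_0(z)=-e_1^{\rm T}A(z)^{-1}\{T_0(z)+H_0(z)b\}+O\{\Delta(z)^2+|b|^2\}. \tag{B.7}
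$$

### B.4. The parametric part

Let $\xi$ be a centered matrix with $1+p$ columns. Then $\xi\Pi(Z)$ is also centered. By (B.6) and (B.3), with all functions evaluated at $Z$,

$$
\mathbb P_n\{\xi(\widehat\eta-\eta_0)\}=\mathbb P_n\{\xi\Pi(T-\bar T)\}+\mathbb P_n(\xi\Pi\bar T)+\mathbb P_n(\xi\Pi H)\,b+O_p(r_n+|b|^2).
$$

The first term is $O_p\{(nh)^{-1}\}$ by Lemma B.1(c). The next two involve averages of independent mean-zero variables, and are $O_p(n^{-1/2}h^2)$ and $O_p(n^{-1/2}|b|)$. Since $2xy\le x^2+y^2$,

$$
\mathbb P_n\{\xi(\widehat\eta-\eta_0)\}=O_p(r_n+|b|^2). \tag{B.8}
$$

Expand $S(b)=\mathbb P_n\psi\{\mathcal B,\widehat\eta(Z,\mathcal B)\}$ about $\{\mathcal B_0,\eta_0(Z)\}$. By C2, (B.5) and (B.3),

$$
S(b)=\mathbb P_n\psi+(\mathbb P_n\psi_{\mathcal B})b+\mathbb P_n\{\psi_\eta(\widehat\eta-\eta_0)\}+O_p(r_n+|b|^2).
$$

By (B.1), $\psi_\eta$ is centered and $\mathbb P_n\psi_{\mathcal B}=\mathcal V+O_p(n^{-1/2})$. Therefore (B.8) yields

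$$
S(b)=\mathbb P_n\psi+\mathcal Vb+O_p(r_n+|b|^2),\qquad |b|<\delta. \tag{B.9}
$$

Here $\mathbb P_n\psi=O_p(n^{-1/2})$ and $r_n=o(n^{-1/2})$. With probability tending to one, the continuous map $b\mapsto b-\mathcal V^{-1}S(b)$ thus sends the ball $|b|\le n^{-1/4}$ into itself. By Brouwer's theorem it has a fixed point, which is a consistent solution of (2.2).

For any consistent solution $\widehat b$, (B.9) gives $|\widehat b|\le O_p(n^{-1/2})+o_p(|\widehat b|)$, so $\widehat b=O_p(n^{-1/2})$. Substituting this in (B.9) proves (2.4). The central limit theorem for $\mathbb P_n\psi$ gives the normal limit.

### B.5. The nonparametric part

Take $z=z_0$. Since this point is interior, $\Omega$ and $\Omega\theta_{\mathcal B}$, extended by zero, change by at most $Ch|u|$ between $z$ and $z+hu$, for every real $u$. By (B.4) and the symmetry of $K$,

$$
A(z)=\Omega(z)\,\mathrm{diag}(1,\phi_2)+O(h),\qquad H_0(z)=-\Omega(z)e_1\theta_{\mathcal B}(z)^{\rm T}+O(h). \tag{B.10}
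$$

As $|T_0(z)|+|\widehat b|=O_p(r_n^{1/2})$, (B.7) becomes

$$
\widehat\theta(z,\widehat{\mathcal B}_{\rm pf})-\theta_0(z)=-e_1^{\rm T}T_0(z)/\Omega(z)+\theta_{\mathcal B}(z)^{\rm T}\widehat b+O_p(hr_n^{1/2}+r_n). \tag{B.11}
$$

The first coordinate of $\ell_z(Z)-\eta_0(Z)$ is $-h^2u^2\theta_0''(z)/2+O(h^3|u|^3)$. Its square is $O(h^3|u|^3)$, because $hu$ is bounded. Taylor's formula for $\mathcal R_\theta$ gives

$$
e_1^{\rm T}T_0(z)=\mathbb P_n\{K_h(Z-z)\mathcal R_\theta\}-\frac{h^2}2\theta_0''(z)\,\mathbb P_n\{K_h(Z-z)u^2\mathcal R_{\theta\theta}\}+O_p(h^3).
$$

The last average has mean $\phi_2\Omega(z)+O(h)$ and variance $O\{(nh)^{-1}\}$. Inserting this and (2.4) into (B.11) proves (2.5). The remainder has order $h^3+(h/n)^{1/2}+(nh)^{-1}$, which is $o(n^{-1/2})$ for $1/6<c<1/2$. ∎

## Appendix C: Proof of Theorem 2.2

Let $\mu(z)=E(\mathcal R_{\mathcal B\theta}\mid Z=z)=-\Omega(z)\theta_{\mathcal B}(z)/f_Z(z)$, and put $Q(z)=-\mu(z)e_1^{\rm T}A(z)^{-1}$. Expand the left side of (2.3) as in Section B.4. Apply (B.8) to the centered variable $\mathcal R_{\mathcal B\theta}-\mu(Z)$, and use (B.7) in the remaining term $\mathbb P_n\{\mu(\widehat\theta-\theta_0)\}$. The left side of (2.3) becomes

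$$
\mathbb P_n\mathcal R_{\mathcal B}+\mathbb P_n(QT_0)+\{\mathbb P_n(\mathcal R_{\mathcal B\mathcal B}+QH_0)\}\,b+O_p(r_n+|b|^2).
$$

The estimates (B.10) hold uniformly on compact subsets of the interior of $\mathcal Z$. On such sets, $f_ZQ\to\theta_{\mathcal B}e_1^{\rm T}$ and $QH_0\to\mu\theta_{\mathcal B}^{\rm T}$ uniformly, and both sequences are bounded on $\mathcal Z$. By Chebyshev's inequality and dominated convergence, the coefficient of $b$ tends to $\mathcal V$ in probability.

By (B.2), $T_0(z)=\mathbb P_n\{K_h(Z-z)G\mathcal R_\theta\}+O(h^2)$ uniformly on $\mathcal Z_n$. Interchanging the two sums gives $\mathbb P_n(QT_0)=\mathbb P_n\{\mathcal R_\theta\,\widehat g(Z)\}+O_p(h^2)$, where

$$
\widehat g(z)=n^{-1}\sum_{i=1}^nK_h(z-Z_i)\,Q(Z_i)\,\{1,(z-Z_i)/h\}^{\rm T}.
$$

This average is of the type covered by Lemma B.1. Its mean

$$
\bar g(z)=\int K(u)\,(f_ZQ)(z-hu)\,(1,u)^{\rm T}du
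$$

is uniformly bounded and tends to $\theta_{\mathcal B}(z)$ at interior points. Lemma B.1(c) replaces $\widehat g$ by $\bar g$ at a cost $O_p\{(nh)^{-1}\}$. The average $\mathbb P_n\{\mathcal R_\theta(\bar g-\theta_{\mathcal B})\}$ has mean zero and variance $o(n^{-1})$.

Since $h^2=o(n^{-1/2})$, the left side of (2.3) equals

$$
\mathbb P_n\psi+\mathcal Vb+o_p(n^{-1/2}+|b|)+O_p(|b|^2).
$$

The argument following (B.9) now gives existence of a consistent solution, and the stated expansion for every such solution. ∎
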